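\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Relaxation Ranges for Centralized Circumcentered-Reflection
Methods: Convergence, Divergence and Finite Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-relaxation is a common way to speed up projection methods for convex
feasibility. For the centralized circumcentered-reflection method (cCRM) and
its successive and perturbed versions, Guigues, Behling and Henarejos recently
justified relaxation parameters $\lambda<9/8$. In this paper, we determine the
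exact ranges. The relaxed method solves every feasible instance if and only if
$0<\lambda\le4/3$, both for two sets and under almost cyclic or most violated
function value control. Under most violated distance control, the exact range
is $0<\lambda\le\sqrt2$. The perturbed method terminates on every Slater
instance if and only if $0<\lambda\le3/2$; no error bound has to be assumed,
and the perturbations may be summable. Immediately above each threshold, the
iterates grow geometrically from an open set of starting points, on polyhedra
with a common interior point. We also show that, for two smooth sets with a
common interior point, over-relaxation alone gives finite termination.
\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point of
$C:=\bigcap_{i=1}^mC_i$, where $C_1,\dots,C_m\subseteq\R^n$ are closed convex
sets and $C\ne\varnothing$. Projection methods solve it by working with one or
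two sets at a time. Their steps are often lengthened by a relaxation factor, so
it is useful to know how large this factor can safely be.

The centralized circumcentered-reflection method (cCRM) \cite{cCRM} combines
four projections onto two sets with a circumcenter computation, and successive
cCRM \cite{ScCRM} applies this step to varying pairs of sets. Writing $T_k$ for
the operator of the $k$th pair, Guigues, Behling and Henarejos \cite{GBH}
introduced the relaxed method (RScCRM)
\begin{equation}\label{iter}
z^{k+1}=z^k+\lambda_k\bigl(T_k(z^k)-z^k\bigr).
\end{equation}
They proved convergence when the $\lambda_k$ stay in a compact subset of
$(0,9/8)$ \cite[Theorems~1 and~2]{GBH}. In the same range, they proved finite
termination of a version that uses perturbed halfspaces (PRScCRM)
\cite[Theorem~8]{GBH}. That result assumes a Slater point, nonsummable
perturbations, the most violated function value control, and an error-bound
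hypothesis which postulates linear decrease of the distance to the perturbed
feasible sets.

This paper replaces $9/8$ by the best possible constant in each of these
theorems. The constant depends on the method:
\begin{center}
\begin{tabular}{lcc}
\hline
Method and control & Range in \cite{GBH} & Exact range\\
\hline
Relaxed cCRM for two sets & $(0,9/8)$ & $(0,4/3]$\\
RScCRM, almost cyclic or function value & $(0,9/8)$ & $(0,4/3]$\\
RScCRM, most violated distance & $(0,9/8)$ & $(0,\sqrt2\,]$\\
PRScCRM, finite termination & $(0,9/8)$ & $(0,3/2]$\\
\hline
\end{tabular}
\end{center}
The right endpoints are included, although the usual descent term vanishes
there. For every larger constant parameter there is an instance that the method
fails to solve, so the thresholds do not depend on a technique of proof.

We also weaken the other hypotheses. For PRScCRM, we remove the error-bound
assumption and allow almost cyclic controls and summable perturbations. For two
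smooth sets with a common interior point, the known rates are superlinear
\cite{cCRM,GBH} and quadratic \cite{BC}. We prove that over-relaxed cCRM
terminates in this setting without any perturbation. If the boundaries are of
class $\mathcal C^2$, this includes the choice $\lambda_k=1+1/k$ proposed in
\cite[Algorithm~1]{GBH}.

Section~\ref{sec:pre} fixes notation and reviews related work.
Section~\ref{sec:conv} contains the descent estimates, the convergence theorem
and the divergent examples. Section~\ref{sec:rates} treats linear convergence
and termination without perturbations. Section~\ref{sec:pert} deals with
PRScCRM, and Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:pre}

We work in Euclidean space. For a nonempty closed convex set $A$, we write
$P_A$ for the projection, $R_A=2P_A-I$ for the reflection, and $N_A(p)$ for the
normal cone at $p\in A$. Recall that $p=P_A(x)$ if and only if $p\in A$ and
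$x-p\in N_A(p)$. In particular,
\begin{equation}\label{proj}
\|P_A(x)-s\|^2\le\|x-s\|^2-\|x-P_A(x)\|^2\qquad(s\in A).
\end{equation}
A sequence $(z^k)$ is Fej\'er monotone with respect to $A$ if $\|z^k-s\|$ is
nonincreasing for each $s\in A$.

\begin{definition}[Control sequences]
At iteration $k$, indices $\ell(k),r(k)\in\{1,\dots,m\}$ are selected. We
consider three rules.
\begin{itemize}
\item[A)] \emph{Almost cyclic control:} for some $Q$, any $Q$ consecutive values
of $\ell$ include all indices. If $Q=m$, the control is \emph{cyclic}.
\item[B)] \emph{Most violated distance control:} $\ell(k)$ maximizes
$\dist(z^k,C_i)$ over $i$, and $r(k)$ maximizes
$\dist(P_{C_{\ell(k)}}(z^k),C_i)$.
\item[C)] \emph{Most violated function value control:} $C_i=\{f_i\le0\}$ with
$f_i:\R^n\to\R$ convex, $\ell(k)$ maximizes $f_i(z^k)$, and $r(k)$ maximizes
$f_i(P_{C_{\ell(k)}}(z^k))$.
\end{itemize}
The \emph{two-set method} is the case $m=2$, $\ell(k)\equiv1$, $r(k)\equiv2$.
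\end{definition}

\subsection{Circumcentered-Reflection Methods and Relaxation}

Circumcenters were first used to accelerate the Douglas--Rachford method
\cite{CRM}. Centralization \cite{cCRM} made them applicable to any two convex
sets, and the successive scheme \cite{ScCRM} to any finite family. Barros
\cite{Barros} studied more general centralizations, and Bello-Cruz \cite{BC}
proved quadratic convergence of cCRM for $\mathcal C^2$ boundaries under an
error bound. Termination through perturbed halfspaces appears in the work of
De~Pierro and Iusem \cite{DPI} and was combined with circumcenters in
\cite{PACA}. Kolobov, Reich and Zalas \cite{KRZ} showed, for another class of
methods, that the perturbations only need to decay more slowly than every
geometric sequence.

An operator $U$ is a \emph{cutter} if $\ip{x-U(x)}{s-U(x)}\le0$ for all $x$ and
all fixed points $s$. By the standard composition rule
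\cite[Chapter~2]{Ceg}, a product of $N$ cutters with a common fixed point stays
quasi-nonexpansive when relaxed by at most $1+1/N$. The analogous rule for two
averaged operators is tight as a one-step inequality \cite{HRY}. Our descent
estimates build on this rule. We show that a cCRM step amounts to three cutter
steps, and to two for halfspaces. The value $\sqrt2$, the endpoints and the
divergence results need further arguments.

Let $X,Y$ be closed convex sets with $X\cap Y\ne\varnothing$. For $z\in\R^n$,
put
\begin{equation}\label{points}
a=P_X(z),\quad b=P_Y(a),\quad c=P_X(b),\quad u=\tfrac12(b+c),\quad d=P_Y(u).
\end{equation}
Note that $P_X(u)=c$. The cCRM point $T(z)=T_{Y,X}(z)$ is the circumcenter of
$u,R_X(u),R_Y(u)$, that is, the point of their affine hull equidistant from
them. In \eqref{iter}, $T_k=T_{C_{r(k)},C_{\ell(k)}}$. The sets
\[
S_X=\{x:\ip{x-c}{u-c}\le0\},\qquad S_Y=\{x:\ip{x-d}{u-d}\le0\}
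\]
contain $X$ and $Y$, respectively. We use only the following known fact about
cCRM.

\begin{lemma}[Lemmas 2.2 and 2.3 in \cite{cCRM}]\label{known}
Either $u\in X\cap Y$ or $u\notin X\cup Y$. The point $T(z)$ exists and equals
$P_{S_X\cap S_Y}(u)$.
\end{lemma}

There are thus two cases. If $b\in X$, then $T(z)=u=b$. If $b\notin X$, then
$u\notin X\cup Y$ and $S_X,S_Y$ are halfspaces. Their boundaries are the
perpendicular bisectors of $[u,R_X(u)]$ and $[u,R_Y(u)]$, so they contain
$T(z)$. Hence
\begin{equation}\label{bdry}
b\notin X\quad\Longrightarrow\quad T(z)=P_{\partial S_X\cap\partial S_Y}(u).
\end{equation}

\section{Convergence Analysis of Relaxed cCRM and RScCRM}\label{sec:conv}

We first study one relaxed step for two sets. We then pass to successive steps,
and finally show that the resulting ranges cannot be enlarged.

\subsection{Descent Estimates for Two Convex Sets}

The first lemma merges the centralization and the circumcenter into a single
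projection.

\begin{lemma}\label{merge}
We have $T(z)=P_{S_X\cap S_Y}(b)$. If each of $X,Y$ is a halfspace or $\R^n$,
then also $T(z)=P_{X\cap Y}(a)$.
\end{lemma}

\begin{proof}
If $b\in X$, then $T(z)=b=P_Y(a)\in X\cap Y$ and both claims hold. Let
$b\notin X$, and let $N$ be the normal cone of $S_X\cap S_Y$ at $T(z)$.
Lemma~\ref{known} gives $u-T(z)\in N$. Since $T(z)\in\partial S_X$, we also have
$b-u=u-c\in N$. Adding, $b-T(z)\in N$, which is the first claim.

For the second claim, $u\notin X\cup Y$ forces $X$ and $Y$ to be halfspaces, and
then $S_X=X$ and $S_Y=Y$. The vector $a-b$ is a nonnegative multiple of the
outer normal of $Y$, and $T(z)\in\partial Y$. Thus $a-b\in N$, and so
$a-T(z)\in N$.
\end{proof}

The next estimate gives all three thresholds. The second term in the maximum in
\eqref{descent} does not vanish at $\lambda=\Lambda$, which is why we can
include the endpoints.

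\begin{lemma}\label{relax}
Let $\kappa\in[1,2]$, $S\ge0$ and $z,y,t,s\in\R^n$ satisfy
\[
\|y-s\|^2\le\|z-s\|^2-S,\qquad \|z-y\|^2\le\kappa S,\qquad \ip{y-t}{s-t}\le0 .
\]
Put $\Lambda=1+\frac1{1+\kappa}$, $D=S+\|y-t\|^2$ and
$\theta(\lambda)=\min\{1,\frac{\Lambda-\lambda}{\Lambda-1}\}$. Then
$\|z-t\|^2\le(1+\kappa)D$. Moreover, for $0\le\lambda\le\Lambda$ and every
positive $R\ge\|z-s\|$,
\begin{equation}\label{descent}
\|z+\lambda(t-z)-s\|^2\le\|z-s\|^2
-\lambda\max\Bigl\{\theta(\lambda)D,\ \frac{D^2}{400R^2}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v=z-y$ and $w=y-t$. The numbers
\begin{align*}
\sigma_1&=\|z-s\|^2-\|y-s\|^2-S, & \sigma_2&=S-\|v\|^2/\kappa,\\
\sigma_3&=2\ip{w}{t-s}, & \sigma_4&=\frac{\|v-\kappa w\|^2}{\kappa(1+\kappa)}
\end{align*}
are nonnegative. Expanding the squares gives
$D-\|v+w\|^2/(1+\kappa)=\sigma_2+\sigma_4$, which proves the first claim. The
left side of \eqref{descent} equals $\|z-s\|^2-\lambda\Delta(\lambda)$, where
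\[
\Delta(\lambda)=\|z-s\|^2-\|t-s\|^2-(\lambda-1)\|v+w\|^2 .
\]
The function $\Delta$ is affine and nonincreasing, with
\[
\Delta(1)=D+\sigma_1+\sigma_3,\qquad
G:=\Delta(\Lambda)=\sigma_1+\sigma_2+\sigma_3+\sigma_4\ge0 .
\]
Hence $\Delta(\lambda)\ge\max\{\theta(\lambda)D,G\}$ on $[0,\Lambda]$, and it
remains to prove $D\le20R\sqrt G$.

Since $1\le\kappa\le2$,
\[
2\ip{v}{y-s}=S+\sigma_1-\|v\|^2=(1-\kappa)S+\sigma_1+\kappa\sigma_2\le2G .
\]
Also $\|w\|^2\le\ip{w}{y-s}$ and $\|y-s\|\le R$. Therefore
\[
\kappa\|w\|^2\le\ip{\kappa w-v}{y-s}+G\le R\sqrt{\kappa(1+\kappa)G}+G,
\]
so that $\|w\|^2\le R\sqrt{2G}+G$. Next,
\[
S=\sigma_2+\|v\|^2/\kappa\le\sigma_2+2\kappa\|w\|^2+2(1+\kappa)\sigma_4
\le4\|w\|^2+6G .
\]
Finally $G\le\Delta(1)\le R^2$, and so
$D\le5R\sqrt{2G}+11G\le20R\sqrt G$.
\end{proof}

\begin{lemma}[Descent of the relaxed cCRM step]\label{main}
Let $z\in\R^n$, and take
\begin{itemize}
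\item[(i)] $\Lambda=4/3$, with no further assumption; or
\item[(ii)] $\Lambda=\sqrt2$, if $\dist(z,Y)\le\dist(z,X)$; or
\item[(iii)] $\Lambda=3/2$, if each of $X,Y$ is a halfspace or $\R^n$.
\end{itemize}
There is a number
\begin{equation}\label{Dlow}
D\ge\max\bigl\{\dist(z,X)^2,\ \tfrac12\dist(z,Y)^2,\ \tfrac13\|T(z)-z\|^2\bigr\}
\end{equation}
such that \eqref{descent} holds with $t=T(z)$ for all $s\in X\cap Y$, all
$\lambda\in[0,\Lambda]$ and all positive $R\ge\|z-s\|$.
\end{lemma}

\begin{proof}
Let $p=z-a$ and $q=a-b$. In cases (i) and (ii), apply Lemma~\ref{relax} with
$y=b$ and $S=\|p\|^2+\|q\|^2$. Its first hypothesis follows from \eqref{proj}
and its third from Lemma~\ref{merge}. The second always holds with $\kappa=2$,
which gives $\Lambda=4/3$.

In case (ii), the inequality $\ip{q}{P_Y(z)-b}\le0$ implies
\[
\ip{q}{p+q}=\ip{q}{z-b}\le\ip{q}{z-P_Y(z)}\le\|q\|\,\|p\| .
\]
Since $2\|p\|\|q\|\le(\sqrt2-1)\|p\|^2+(\sqrt2+1)\|q\|^2$, we obtain
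\[
\|p+q\|^2=\|p\|^2+2\ip{q}{p+q}-\|q\|^2\le\sqrt2\,S .
\]
So we may take $\kappa=\sqrt2$, which gives $\Lambda=\sqrt2$.

In case (iii), Lemma~\ref{merge} allows $y=a$, $S=\|p\|^2$ and $\kappa=1$, which
gives $\Lambda=3/2$.

In all cases $D\ge\|p\|^2$ and $3D\ge\|T(z)-z\|^2$. Finally,
$\dist(z,Y)^2\le\|z-b\|^2\le2D$ in (i) and (ii), and
$\dist(z,Y)^2\le\|z-T(z)\|^2\le2D$ in (iii).
\end{proof}

Taking $\lambda=4/3$ in case (i), we get
\begin{equation}\label{third}
\|T(z)-s\|^2\le\|z-s\|^2-\tfrac13\|T(z)-z\|^2\qquad(s\in X\cap Y).
\end{equation}
The analysis in \cite{GBH} rests on this inequality with the constant $1/8$,
taken from \cite[Lemma~2.6]{cCRM}.

\subsection{Relaxed Successive cCRM}

The next theorem allows arbitrary controls. Its proof adapts the localization
argument used by Aharoni and Censor \cite{AC} for block-iterative projections.
Here and below, it is enough that the bounds on $\lambda_k$ hold from some index
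on, since the results can then be applied to the tail of the sequence.

\begin{theorem}[Convergence of RScCRM]\label{conv}
Let $(z^k)$ be generated by \eqref{iter}. Let $\Lambda=4/3$, or let
$\Lambda=\sqrt2$ if $\dist(z^k,C_{r(k)})\le\dist(z^k,C_{\ell(k)})$ for all $k$.
If $0\le\lambda_k\le\Lambda$, then $(z^k)$ is Fej\'er monotone with respect to
$C$ and converges to a point $z^\star$. This point lies in every $C_i$ such that
\begin{equation}\label{fair}
\sum_{k:\ i\in\{\ell(k),r(k)\}}\lambda_k=+\infty .
\end{equation}
In particular, $z^\star\in C$ in each of the following cases:
\begin{itemize}
\item[A)] almost cyclic control, with $\lambda_k\le4/3$ and $\inf_k\lambda_k>0$;
\item[B)] most violated distance control, with $\lambda_k\le\sqrt2$ and
$\sum_k\lambda_k=+\infty$;
\item[C)] most violated function value control, or the two-set method, with
$\lambda_k\le4/3$ and $\sum_k\lambda_k=+\infty$.
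\end{itemize}
\end{theorem}

\begin{proof}
Let $D_k$ be the number given by Lemma~\ref{main} at iteration $k$. Fej\'er
monotonicity follows from \eqref{descent}. Fix $s\in C$ and $R>\|z^0-s\|$. Both
$z^k$ and $T_k(z^k)$ are within $R$ of $s$. This and a summation of
\eqref{descent} give
\begin{equation}\label{sum}
\|z^{k+1}-z^k\|\le2R\lambda_k,\qquad\sum_k\lambda_kD_k^2<+\infty .
\end{equation}
Let $z^\star$ be a cluster point. Choose $\rho>0$ such that
$\dist(z^\star,C_i)\ge2\rho$ whenever $z^\star\notin C_i$, and define
\[
K=\{k:\ \|z^k-z^\star\|\le\rho,\ \ z^\star\notin C_{\ell(k)}\cap C_{r(k)}\}.
\]
By \eqref{Dlow}, $D_k\ge\rho^2/2$ for $k\in K$. Thus
$\sum_{k\in K}\lambda_k<+\infty$. Given $\varepsilon\in(0,\rho)$, we can
therefore choose $j$ with
\[
\|z^j-z^\star\|+2R\sum_{k\in K,\ k\ge j}\lambda_k<\varepsilon .
\]
Consider a step with $\|z^k-z^\star\|\le\rho$. If $k\notin K$, then
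Lemma~\ref{main} applies with $s=z^\star$, and the distance to $z^\star$ does
not increase. If $k\in K$, it increases by at most $2R\lambda_k$. By induction,
$\|z^k-z^\star\|<\varepsilon$ for all $k\ge j$. Hence $z^k\to z^\star$.

If $z^\star\notin C_i$, then every large $k$ with $i\in\{\ell(k),r(k)\}$ belongs
to $K$, so \eqref{fair} fails. This proves the general statement.

In case A) and for the two-set method, \eqref{fair} holds for every $i$. Under
either most violated control, some $i$ satisfies
$\sum_{k:\,\ell(k)=i}\lambda_k=+\infty$, and then $z^\star\in C_i$. Pass to the
limit along the iterations with $\ell(k)=i$. For every index $i'$, we obtain
$\dist(z^\star,C_{i'})\le\dist(z^\star,C_i)=0$ in case B), and
$f_{i'}(z^\star)\le f_i(z^\star)\le0$ in case C).
\end{proof}

The backtracking variant of \cite[Algorithm~2]{GBH} produces parameters between
$1$ and its initial trial value. It is therefore covered whenever that value
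lies in $(0,\Lambda]$.

\subsection{Divergence beyond the thresholds}

For a constant $\lambda\ge2$, the sets $C_1=C_2=\{0\}$ give
$z^k=(1-\lambda)^kz^0$ under every control, so the method fails. The remaining
values need a real construction. We say that a method \emph{escapes} on an
instance if there are $\gamma>1$ and a nonempty open set of starting points for
which $\|z^k\|\ge\gamma^k$ for all $k$.

\begin{theorem}[Divergence of RScCRM]\label{div}
Let $\lambda_k\equiv\lambda<2$.
\begin{itemize}
\item[(a)] If $\lambda>4/3$, there are two polyhedra in $\R^3$ on which the
two-set method escapes, as does RScCRM with the function value control for
suitable $f_1,f_2$. There are four polyhedra in $\R^3$ on which RScCRM with a
cyclic control escapes.
\item[(b)] If $\lambda>\sqrt2$, there are two polyhedra in $\R^4$ on which
RScCRM with the most violated distance control escapes.
\end{itemize}
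In each instance the polyhedra have a common interior point.
\end{theorem}

The construction uses coordinates $(x,y,h)$. The iterates oscillate in $x$ and
drift to infinity in $y$. The coordinate $h$ opens a thin gap between the sets,
which makes the circumcenter act as a third projection in $(x,y)$.

\begin{proof}
\textbf{Step 1: Three displacements.}
In case (a), let $E=\R$ and $v_1=v_2=1$. In case (b), let $E=\R^2$ and take
$v_1,v_2\in E$ of lengths $1$ and $\sqrt2-1$, forming an angle with cosine
$\chi\in(0,2-\sqrt2)$. Put
\[
v=v_1+v_2,\qquad \kappa=\frac{\|v\|^2}{\|v_1\|^2+\|v_2\|^2}.
\]
Then $\kappa=2$ in (a) and $\kappa=1+\chi/\sqrt2$ in (b). Choosing $\chi$ close
to $2-\sqrt2$, we have $\lambda>1+1/(1+\kappa)$ in both cases. Define
$v_3=v/\kappa$, $e=v+v_3$, $x_0=\lambda e/2$, and, for $i=1,2,3$,
\[
x_i=x_{i-1}-v_i,\qquad \nu_i=v_i/\|v_i\|,\qquad \alpha_i=\ip{\nu_i}{x_i}.
\]
All products $\ip{\nu_i}{\nu_j}$ are positive. The vectors
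\[
x_0,\qquad x_2=\Bigl(\frac{\lambda(1+\kappa)}{2\kappa}-1\Bigr)v,\qquad
x_0+x_3=(\lambda-1)e
\]
are positive multiples of $v$. Hence $\alpha_2>0$,
$\alpha_1>\ip{\nu_1}{x_2}>0$, and $\ip{\nu_i}{x_0}+\alpha_i>0$ for each $i$.
Moreover, $\|x_0\|^2-\|x_3\|^2=(\lambda-1)\|e\|^2$ and
$\sum_i\|v_i\|^2=\|e\|^2/(1+\kappa)$. Consequently,
\begin{equation}\label{drift}
2\sum_i\alpha_i\|v_i\|=\|x_0\|^2-\|x_3\|^2-\sum_i\|v_i\|^2
=\Bigl(\lambda-1-\frac1{1+\kappa}\Bigr)\|e\|^2>0 .
\end{equation}
In case (b) we also have
$0<\ip{\nu_2}{x_0}-\alpha_2=\chi+\sqrt2-1<\|v_1\|$.

\medskip
\textbf{Step 2: A contraction on $E$.}
For $w\in E$, let $w_0=w$ and
\[
\mu_i=\ip{\nu_i}{w_{i-1}}-\alpha_i,\qquad w_i=w_{i-1}-\mu_i\nu_i,\qquad
\Phi(w)=-w+\lambda\sum_{i=1}^3\mu_i\nu_i .
\]
These are affine functions of $w$. At $w=x_0$ we have $w_i=x_i$,
$\mu_i=\|v_i\|$ and $\Phi(x_0)=x_0$. The linear part of $\Phi$ is
$(\lambda-1)I-\lambda\Pi$, where
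\[
\Pi=(I-\nu_3\nu_3^\top)(I-\nu_2\nu_2^\top)(I-\nu_1\nu_1^\top).
\]
In (a), $\Pi=0$. In (b), $\Pi$ has rank one and trace
$\ip{\nu_1}{\nu_2}\ip{\nu_2}{\nu_3}\ip{\nu_3}{\nu_1}\in(0,1)$. As
$1<\lambda<2$, the eigenvalues of the linear part of $\Phi$ lie in $(-1,1)$.
So $\Phi$ is a contraction in some norm. Let $U$ be an open ball about $x_0$ in
that norm; then $\Phi(\overline U)\subset U$. By Step~1, we can take $U$ so
small that, for all $w\in\overline U$ and all $i$,
\begin{equation}\label{strict}
\mu_i>0,\quad \ip{\nu_i}{w_2}>0,\quad \ip{\nu_1}{w_2}<\alpha_1,\quad
\ip{\nu_i}{w}+\alpha_i>0,\quad \sum_j\alpha_j\mu_j>0,
\end{equation}
and, in case (b),
\begin{equation}\label{far}
0<\ip{\nu_2}{w}-\alpha_2<\mu_1 .
\end{equation}
By compactness, these inequalities hold with a uniform margin.

\medskip
\textbf{Step 3: The sets.}
Write points of $E\times\R\times\R$ as $(\zeta,h)$ with $\zeta=(x,y)$, and let
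$J(x,y,h)=(-x,y,h)$. For a small $\delta\in(0,1)$, put
$g_i=(\nu_i,-\delta\alpha_i)$ and $\psi_i(\zeta)=\ip{g_i}{\zeta}-1$. Define
\begin{align*}
X^+&=\{(\zeta,h):\psi_1(\zeta)\le0,\ h\le0\}, & X&=X^+\cap JX^+,\\
Y^+&=\{(\zeta,h):\psi_2(\zeta)\le0,\ \delta\psi_3(\zeta)\le h\},
& Y&=Y^+\cap JY^+ .
\end{align*}
The point $(0,0,-\delta/2)$ is interior to $X\cap Y$. The starting points will
be those of the open set
\[
\Omega=\{(x,y,h):\ \tau:=\delta y>\delta^{-2},\ \ w:=x/\tau\in U,\ \ |h|<1\}.
\]
Fix $z=(\zeta,h)\in\Omega$, with its $\tau$ and $w$. Below, the constants in
$O(\cdot)$ do not depend on $z$ or $\delta$, and $\delta$ is small enough
independently of $z$. For $\zeta'=(x',y')$, write $\zeta'\approx w'$ if
$x'=\tau(w'+O(\delta^2))$ and $\delta y'=\tau(1+O(\delta^2))$. Since
$1<\delta^2\tau$, this implies, for bounded $\mu$,
\[
\psi_i(\zeta')=\tau\bigl(\ip{\nu_i}{w'}-\alpha_i+O(\delta^2)\bigr),\qquad
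\zeta'-\tau(\mu+O(\delta^2))g_i\approx w'-\mu\nu_i .
\]
Note also that $\ip{g_i}{g_j}=\ip{\nu_i}{\nu_j}+O(\delta^2)>0$.

\medskip
\textbf{Step 4: One cCRM step.}
We compute the points \eqref{points} for the pair $X^+,Y^+$. First,
$a=(\zeta_1,h_1)$, where $h_1=\min\{h,0\}$ and
\[
\zeta_1=\zeta-t_1g_1\approx w_1,\qquad
t_1=\psi_1(\zeta)/\|g_1\|^2=\tau(\mu_1+O(\delta^2))>0 .
\]
Next, we look for $b=(\zeta_2,h_2)=a-t_2(g_2,0)-t'(\delta g_3,-1)$ at which both
constraints of $Y^+$ are active. This means
\begin{align*}
\|g_2\|^2t_2+\delta\ip{g_2}{g_3}t'&=\psi_2(\zeta_1),\\
\delta\ip{g_2}{g_3}t_2+(1+\delta^2\|g_3\|^2)t'&=\delta\psi_3(\zeta_1)-h_1 .
\end{align*}
The matrix is $I+O(\delta)$, so $t_2=O(\tau)$, and the second equation gives
$t'=O(\delta\tau)$. Substituting back and using $|h_1|<\delta^2\tau$, we find
\[
t_2=\tau(\mu_2+O(\delta^2))>0,\qquad t'=\delta\tau(\mu_3+O(\delta))>0 .
\]
Both multipliers are positive, so $b=P_{Y^+}(a)$. Moreover,
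$\zeta_2\approx w_2$ and
$h_2=\delta\psi_3(\zeta_2)=\delta\tau(\mu_3+O(\delta^2))>0$.

By \eqref{strict}, $\psi_1(\zeta_2)<0$. Hence $c=(\zeta_2,0)$ and
$u=(\zeta_2,h_2/2)$. The projection of $u$ onto the halfspace
$\{\delta\psi_3\le h\}$ is $u-t''(\delta g_3,-1)$ with $0<t''=O(\delta\tau)$.
At this point $\psi_2=-\delta t''\ip{g_2}{g_3}<0$. So the point lies in $Y^+$
and equals $d$. Its $\zeta$-component is again $\approx w_2$.

A point that satisfies the constraint involving $\psi_i$ and has
$\ip{\nu_i}{x}\ge0$ also satisfies the mirror image of that constraint. By
\eqref{strict} and $\ip{\nu_1}{w_1}=\alpha_1>0$, we get $a,c\in X$ and
$b,d\in Y$. Thus the pairs $X,Y$ and $X^+,Y^+$ produce the same points
\eqref{points}. For both pairs, $S_X=\{h\le0\}$ and
$S_Y=\{\delta\psi_3\le h\}$. By \eqref{bdry}, $T(z)$ is the projection of $u$
onto $\{h=0,\ \psi_3=0\}$, namely
\[
T(z)=\Bigl(\zeta_2-\frac{\psi_3(\zeta_2)}{\|g_3\|^2}g_3,\ 0\Bigr)
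=\Bigl(\zeta-\tau\sum_{i=1}^3(\mu_i+O(\delta^2))g_i,\ 0\Bigr).
\]

\medskip
\textbf{Step 5: Escape.}
The relaxed point $(x^+,y^+,h^+)=z+\lambda(T(z)-z)$ satisfies
$h^+=(1-\lambda)h$ and
\[
x^+=-\tau\bigl(\Phi(w)+O(\delta^2)\bigr),\qquad
\delta y^+=\tau\Bigl(1+\lambda\delta^2\sum_i\alpha_i\mu_i+O(\delta^4)\Bigr).
\]
Now use \eqref{strict} and $\Phi(\overline U)\subset U$. For a fixed small
$\delta$, there is $\gamma>1$, independent of $z$, such that
$y^+\ge\gamma y$ and $(x^+,y^+,h^+)\in J\Omega$. The sets $X,Y$ are invariant
under $J$, so $T_{Y,X}$ commutes with $J$. Hence the two-set iterates alternate
between $\Omega$ and $J\Omega$, and $\|z^k\|\ge\gamma^k$.

\medskip
\textbf{Step 6: The controls.}
Let $C_1=X$ and $C_2=Y$. By symmetry, it suffices to check the selections for
$z\in\Omega$. There,
\[
\dist(z,X)\ge\tau(\mu_1+O(\delta^2)),\qquad \dist(z,Y)\le\|z-b\|=O(\tau).
\]
Take $f_1=M\dist(\cdot,X)$ with $M$ large, and $f_2=\dist(\cdot,Y)$. The
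function value control then selects $\ell=1$. It selects $r=2$ because
$a\in X\setminus Y$.

In case (b), put $x'=x-\tau(\ip{\nu_2}{w}-\alpha_2)\nu_2$ and
$h'=\delta(|\ip{\nu_3}{x'}|-\alpha_3\tau)$. Then $(x',y,h')\in Y$, since
$\ip{\nu_2}{x'}=\alpha_2\tau>0$. By \eqref{far},
\[
\dist(z,Y)\le\tau\bigl(\ip{\nu_2}{w}-\alpha_2+O(\delta)\bigr)<\dist(z,X).
\]
So the distance control also selects $(\ell,r)=(1,2)$.

For the cyclic control, take $(C_1,\dots,C_4)=(X^+,Y^+,JX^+,JY^+)$ and repeat
the pairs $(\ell,r)=(1,2),(2,1),(3,4),(4,3)$. The first step is the one computed
above and ends in $J\Omega$. At a point $(\zeta,h)\in J\Omega$, the fourth
inequality in \eqref{strict} and $\delta\tau>1/\delta$ give $\psi_1(\zeta)<0$,
$\psi_2(\zeta)<0$ and $\delta\psi_3(\zeta)<-1$. The cCRM point of the second
step is therefore $(\zeta,\min\{h,0\})$. This step leaves $\zeta$ unchanged and
keeps $|h|<1$. The other two steps are mirror images of these. Thus
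$\|z^k\|\ge\gamma^{k/2}$.
\end{proof}

It follows that the constant $1/3$ in \eqref{third} is optimal. A larger one
would make the iterates Fej\'er monotone, hence bounded, for some $\lambda>4/3$.

\section{Linear convergence and termination without perturbations}
\label{sec:rates}

We now study how fast the limit $z^\star$ of Theorem~\ref{conv} is approached.

\subsection{Linear convergence}

The next result extends \cite[Theorem~4]{GBH} to the full range. Below the
endpoint, it also improves the order of the decrease from $\omega^4$ to
$\omega^2$.

\begin{theorem}[Linear convergence under an error bound]
In case \textup{B)} of Theorem~\ref{conv}, suppose that
$\omega\dist(z,C)\le\max_i\dist(z,C_i)$ near $z^\star$, with $\omega>0$. Let
$\theta$ be as in Lemma~\ref{relax} with $\Lambda=\sqrt2$. Then, for large $k$,
\[
\dist(z^{k+1},C)^2\le
\Bigl(1-\lambda_k\max\Bigl\{\theta(\lambda_k)\omega^2,\frac{\omega^4}{400}\Bigr\}\Bigr)
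\dist(z^k,C)^2 .
\]
\end{theorem}

\begin{proof}
We may assume $z^k\notin C$. Apply Lemma~\ref{main}(ii) with $s=P_C(z^k)$ and
$R=\dist(z^k,C)$. By \eqref{Dlow} and the error bound, $D\ge\omega^2R^2$.
\end{proof}

\subsection{Termination by over-relaxation}

For smooth sets, Theorem~7 of \cite{GBH} gives a superlinear rate when
$\lambda_k\to1$. We show that, if at most two constraints are active at the
limit, a small over-relaxation makes the sequence finite. Step~1 below starts
from the known fact that a Fej\'er monotone sequence approaches its limit along
normal directions \cite{BKW}. Step~2 uses the tangent hyperplane argument of
\cite{cCRM,BC}.

\begin{theorem}[Finite convergence of over-relaxed cCRM]\label{over}
Consider the two-set method or either most violated control, with
$1\le\lambda_k\le\Lambda$ and $\Lambda$ as in Theorem~\ref{conv}. Suppose that
$\operatorname{int}C\ne\varnothing$ and that
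$\mathcal I=\{i:z^\star\in\partial C_i\}$ has at most two elements, which is
automatic for $m=2$. Then $z^k\in C$ for some $k$ under either of the following
assumptions:
\begin{itemize}
\item[(a)] each $C_i$, $i\in\mathcal I$, has only one outer unit normal at
$z^\star$, and $\lambda_k\not\to1$;
\item[(b)] each $C_i$, $i\in\mathcal I$, contains a ball of positive radius with
$z^\star$ on its boundary, and $\limsup_k(\lambda_k-1)^{1/k}>0$.
\end{itemize}
\end{theorem}

Assumption (a) covers differentiable boundaries and every constant
$\lambda\in(1,\Lambda]$. Assumption (b) covers $\mathcal C^2$ boundaries and
$\lambda_k=1+1/k$.

\begin{proof}
Suppose that $z^k\notin C$ for all $k$. Put
\[
\xi^k=z^k-z^\star,\qquad \delta_k=\|\xi^k\|>0,\qquad
q^k=T_k(z^k)-z^\star,\qquad N=N_C(z^\star).
\]
Then $\delta_k\downarrow0$. Fix a closed ball in $C$ with center $\hat x$ and
radius $\beta>0$, and let $e=z^\star-\hat x$. In both cases, each $C_i$ with
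$i\in\mathcal I$ has a unique outer unit normal $\nu_i$ at $z^\star$, and
$\ip{\nu_i}{e}\ge\beta$. For sets with a common interior point, the normal cone
of the intersection is the sum of the normal cones
\cite[Corollary~23.8.1]{Rock}. So $N$ is generated by these $\nu_i$. In case
(b), there is $\rho>0$ such that
\begin{equation}\label{ball}
\{x:\ 2\rho\ip{\nu_i}{x-z^\star}+\|x-z^\star\|^2\le0\}\subseteq C_i
\qquad(i\in\mathcal I).
\end{equation}

\textbf{Step 1: $\dist(\xi^k,N)$ is $o(\delta_k)$, and $O(\delta_k^{3/2})$ in
case (b).}
Fej\'er monotonicity gives $\|z^\star-s\|\le\|z^k-s\|$ for $s\in C$, that is,
\begin{equation}\label{normal}
2\ip{\xi^k}{s-z^\star}\le\delta_k^2\qquad(s\in C).
\end{equation}
Hence all cluster points of $\xi^k/\delta_k$ lie in $N$, which is the first
claim. In case (b), let $v$ belong to the polar cone of $N$, with $\|v\|\le1$.
For small $t>0$, uniformly in $v$, the point
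$s=z^\star+tv-2t^2e/(\rho\beta)$ satisfies $\|s-z^\star\|\le2t$ and
$\ip{\nu_i}{s-z^\star}\le-2t^2/\rho$ for $i\in\mathcal I$. By \eqref{ball}, and
since $z^\star$ is interior to the other sets, $s\in C$. With
$t=\sqrt{\delta_k}$, \eqref{normal} gives $\ip{\xi^k}{v}\le O(\delta_k^{3/2})$.
The supremum of the left side over $v$ is $\dist(\xi^k,N)$.

\medskip
\textbf{Step 2: $\|P_N(q^k)\|$ is $o(\delta_k)$, and $O(\delta_k^2)$ in case
(b).}
If $T_k(z^k)\in C$, then $P_N(q^k)=0$. So let $k$ be large with
$T_k(z^k)\notin C$. Use the notation \eqref{points} with $X=C_\ell$, $Y=C_r$,
$\ell=\ell(k)$ and $r=r(k)$. These points and $T_k(z^k)$ are within $\delta_k$
of $z^\star$, so they lie in every $C_i$ with $i\notin\mathcal I$.

We claim that $b\notin X$ and $\mathcal I=\{\ell,r\}$. For the two-set method,
$b\in X$ would give $T_k(z^k)=b\in C$. Thus $b\notin X$, so $u\notin X\cup Y$,
and both indices are in $\mathcal I$. Under a most violated control,
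$z^k\notin X$. Also $a\notin C$, since otherwise $T_k(z^k)=a\in C$; hence
$a\notin Y$. So $\ell$ and $r$ are distinct elements of $\mathcal I$, and
$b\in X$ would again give $T_k(z^k)=b\in C$. The claim follows.

Let $\nu=(u-c)/\|u-c\|\in N_X(c)$. By \eqref{bdry},
$\ip{\nu}{T_k(z^k)-c}=0$. Since $\ip{\nu_\ell}{c-z^\star}\le0$,
\[
\ip{\nu_\ell}{q^k}\le\ip{\nu_\ell-\nu}{T_k(z^k)-c}\le2\delta_k\|\nu-\nu_\ell\| .
\]
Limits of unit normals at points tending to $z^\star$ are unit normals at
$z^\star$, so $\|\nu-\nu_\ell\|\to0$. In case (b), the point
$z^\star+\rho(\nu-\nu_\ell)$ lies in $X$ by \eqref{ball}. Therefore
\[
\tfrac\rho2\|\nu-\nu_\ell\|^2=\rho\ip{\nu}{\nu-\nu_\ell}\le\ip{\nu}{c-z^\star}
\le\ip{\nu-\nu_\ell}{c-z^\star},
\]
and $\|\nu-\nu_\ell\|\le2\delta_k/\rho$. The same argument with $d$ in place of
$c$ bounds $\ip{\nu_r}{q^k}$. Finally, $\|P_N(q^k)\|$ is the maximum of
$\ip{p}{q^k}$ over $p\in N$ with $\|p\|\le1$. Each such $p$ is a nonnegative
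combination of $\nu_\ell,\nu_r$ whose coefficients sum to at most
$\|e\|/\beta$. This proves the assertion.

\medskip
\textbf{Step 3: Conclusion.}
By \eqref{iter},
\begin{equation}\label{cc}
\lambda_kq^k=\xi^{k+1}+(\lambda_k-1)\xi^k ,
\end{equation}
so $q^k$ is a convex combination of $\xi^{k+1}$ and $\xi^k$. By Steps 1 and 2,
$\|q^k\|\le\|P_N(q^k)\|+\dist(q^k,N)$ is $o(\delta_k)$, and is
$O(\delta_k^{3/2})$ in case (b). Taking $s=\hat x+\beta\xi^k/\delta_k$ in
\eqref{normal} gives $\ip{\xi^k}{e}\ge\beta\delta_k/2$ for large $k$. The inner
product of \eqref{cc} with $e$ now yields
\[
\delta_{k+1}+(\lambda_k-1)\delta_k=O(\|q^k\|).
\]
Hence $\lambda_k\to1$, contrary to (a), and $\delta_{k+1}/\delta_k\to0$. In case
(b) we also get $\lambda_k-1=O(\sqrt{\delta_k})$. As $\delta_k^{1/k}\to0$, this
gives $(\lambda_k-1)^{1/k}\to0$, contrary to (b).
\end{proof}

\section{Perturbed Relaxed Successive cCRM}\label{sec:pert}

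For termination with any number of nonsmooth constraints, we turn to the
perturbed method of \cite[Algorithm~3]{GBH}. Let $C_i=\{f_i\le0\}$ with
$f_i:\R^n\to\R$ convex, and put $f=\max_if_i$. Given $\eta_k>0$, let
$C^k=\{x:f(x)+\eta_k\le0\}$. Choose $g_i^k\in\partial f_i(z^k)$ and set
\[
H_i^k=\begin{cases}
\{x:f_i(z^k)+\ip{g_i^k}{x-z^k}+\eta_k\le0\}&\text{if }f_i(z^k)+\eta_k>0,\\
\R^n&\text{otherwise.}
\end{cases}
\]
PRScCRM stops if $z^k\in C$. Otherwise it performs \eqref{iter} with
\[
A_k=H^k_{\ell(k)},\qquad B_k=H^k_{r(k)},\qquad T_k=T_{B_k,A_k}.
\]
The subgradient inequality gives $C^k\subseteq A_k\cap B_k$. If
$A_k\cap B_k$ is empty, we set $z^{k+1}=z^k$. Under the assumptions below this
happens only finitely often, and the convention does not affect the proof.

\subsection{Finite convergence}

We follow the scheme of \cite{DPI,KRZ,PACA,GBH}, which compares $\eta_k$ with a
geometrically decreasing distance. Condition~2 is a variant of the one in
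\cite{KRZ}. The geometric decrease, which is a hypothesis in \cite{GBH}, is
derived here from Lemma~\ref{main}(iii).

\begin{theorem}[Finite convergence of PRScCRM]\label{fin}
Assume that:
\begin{enumerate}
\item there is $\hat x$ with $f(\hat x)<0$;
\item $\eta_k\downarrow0$ and $\limsup_k\eta_k^{1/k}=1$;
\item $\underline\lambda\le\lambda_k\le3/2$ for some $\underline\lambda>0$;
\item either $\ell(k)$ maximizes $f_i(z^k)$ for all $k$, in which case we set
$Q=1$, or the control is almost cyclic with constant $Q$.
\end{enumerate}
Then PRScCRM stops at a point of $C$ after finitely many iterations, for any
choice of the indices $r(k)$ and of the subgradients.
\end{theorem}

By the root test, condition~2 holds for every nonsummable sequence
$\eta_k\downarrow0$. It also holds for $\eta_k=e^{-\sqrt k}$.

\begin{proof}
Suppose that $z^k\notin C$ for all $k$.

\textbf{Step 1: Boundedness.}
Let $\mu=-f(\hat x)$ and choose $k_0$ with $\eta_{k_0}\le\mu$. From now on all
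iteration indices are at least $k_0$, so that
$\hat x\in C^k\subseteq C^{k+1}$. By Lemma~\ref{main}(iii), the iterates stay in
the closed ball $\mathcal B$ with center $\hat x$ and radius
$R_0=\|z^{k_0}-\hat x\|$. By the same lemma, $\rho_k:=\dist(z^k,C^k)$ is
nonincreasing, and $\rho_{k_0}\le R_0$. Let $L$ bound all subgradients of the
$f_i$ on $\mathcal B$. The $f_i$ are then $L$-Lipschitz on $\mathcal B$. Put
$\omega=\mu/(LR_0)$. Since $f(z^{k_0})>0$, we have $\omega<1$.

\medskip
\textbf{Step 2: Two distance estimates.}
The point $P_{C^k}(z^k)$ lies in $\mathcal B$ by \eqref{proj}. Hence
\begin{equation}\label{eta}
\eta_k<f(z^k)-f(P_{C^k}(z^k))\le L\rho_k .
\end{equation}
For the opposite direction we use Robinson's argument \cite{Rob}. Let
$t=(f(z^k)+\eta_j)/(f(z^k)+\mu)\in(0,1]$. By convexity,
$z^k+t(\hat x-z^k)\in C^j$. Thus $\dist(z^k,C^j)\le tR_0$, and
\begin{equation}\label{eb}
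\omega L\dist(z^k,C^j)\le f(z^k)+\eta_j .
\end{equation}

\textbf{Step 3: Geometric decrease.}
Fix $k$. By condition~4, some $j\in\{k,\dots,k+Q-1\}$ satisfies
$f_{\ell(j)}(z^k)=f(z^k)$. The definition of $A_j$ gives
$f_{\ell(j)}(z^j)+\eta_j\le L\dist(z^j,A_j)$. With \eqref{eb} and the Lipschitz
bound, we obtain
\[
\omega\dist(z^k,C^j)\le\dist(z^j,A_j)+\|z^j-z^k\| .
\]
Also $\rho_{k+Q}\le\rho_j\le\dist(z^k,C^j)+\|z^j-z^k\|$. Let $D$ be the largest
of the numbers given by Lemma~\ref{main}(iii) at iterations $k,\dots,k+Q-1$,
attained at iteration $i$. By \eqref{Dlow}, each step in this block has length
at most $\frac32\sqrt{3D}\le3\sqrt D$, and $\dist(z^j,A_j)\le\sqrt D$.
Therefore
\[
\omega\rho_{k+Q}\le\dist(z^j,A_j)+2\|z^j-z^k\|\le6Q\sqrt D .
\]
Apply \eqref{descent} at iteration $i$, with $s=P_{C^i}(z^i)$ and $R=\rho_k$.
Since $(\rho_k)$ is nonincreasing,
\[
\rho_{k+Q}^2\le\rho_k^2-\frac{\underline\lambda D^2}{400\rho_k^2}
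\le\rho_k^2-\frac{\underline\lambda\,\omega^4\rho_{k+Q}^4}{400(6Q)^4\rho_k^2}.
\]
Put $\varepsilon=\underline\lambda\,(\omega/(40Q))^4<1/2$. If
$\rho_{k+Q}^2\ge\rho_k^2/2$, the last inequality gives
$\rho_{k+Q}^2\le(1-\varepsilon)\rho_k^2$, because $1600\cdot6^4<40^4$. Otherwise
this bound is immediate.

\medskip
\textbf{Step 4: Conclusion.}
By \eqref{eta} and Step~3,
\begin{equation}\label{bound}
\eta_k<LR_0\,(1-\varepsilon)^{\frac12\lfloor(k-k_0)/Q\rfloor}\qquad(k\ge k_0).
\end{equation}
So $\limsup_k\eta_k^{1/k}<1$, contrary to condition~2.
\end{proof}

The derivation of \eqref{bound} for a given $k$ uses only that
$z^0,\dots,z^k\notin C$. The method therefore stops no later than the first
$k\ge k_0$ at which \eqref{bound} fails. We have not optimized the constants.

\subsection{Divergence beyond the threshold}

The last result shows that $3/2$ cannot be increased, however the perturbations
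decay.

\begin{theorem}[Divergence of PRScCRM]\label{pdiv}
For every $\lambda>3/2$ there are convex piecewise affine functions
$f_1,f_2:\R^2\to\R$ with a Slater point and the following property. For every
bounded positive sequence $(\eta_k)$, PRScCRM with $\lambda_k\equiv\lambda$,
with $\ell(k)$ maximizing $f_i(z^k)$ and with $r(k)\ne\ell(k)$, escapes without
ever stopping.
\end{theorem}

\begin{proof}
For a small angle $\vartheta\in(0,\pi/4)$, write $\mathsf s=\sin\vartheta$ and
$\mathsf c=\cos\vartheta$. Let $J(x,y)=(-x,y)$ and
\[
\nu_1=(\mathsf c,-\mathsf s),\quad \nu_2=(\mathsf c,\mathsf s),\quad
e=(\mathsf s,\mathsf c),\quad
W=(1-\lambda)J+\lambda\cos(2\vartheta)\,ee^\top .
\]

\textbf{Step 1: The spectrum of $W$.}
The function
\[
\varphi(t)=\lambda\cos(2\vartheta)
\Bigl(\frac{\mathsf s^2}{t-\lambda+1}+\frac{\mathsf c^2}{t+\lambda-1}\Bigr)
\]
decreases from $+\infty$ to $0$ on $(\lambda-1,\infty)$. Let $\gamma$ be the
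point of this interval where $\varphi(\gamma)=1$. Substitution shows that
$\gamma$ is an eigenvalue of $W$, with eigenvector
$(\mathsf s/(\gamma-\lambda+1),\ \mathsf c/(\gamma+\lambda-1))$. Let $p$ be this
vector normalized. It lies in the open cone
\[
\mathcal K=\{(x,y):y>0,\ \mathsf cx>\mathsf sy\}.
\]
If $\lambda\ge2$, then $\gamma>\lambda-1\ge1$. If $3/2<\lambda<2$, then
\[
\varphi(1)=1+\Bigl(\frac{\lambda}{2-\lambda}-3\Bigr)\mathsf s^2+O(\mathsf s^4)>1
\]
for small $\vartheta$, and again $\gamma>1$. Fix such a $\vartheta$.

The matrix $W$ is symmetric. Let $p'$ be a unit vector orthogonal to $p$, with
eigenvalue $\gamma'$. The trace of $W$ is positive, so $\gamma'>-\gamma$. Also
$\ip{W\nu_1}{\nu_1}\le\lambda-1<\gamma$, so $\gamma'<\gamma$.

\medskip
\textbf{Step 2: The instance.}
Choose $\varepsilon>0$ such that $p+\beta p'\in\mathcal K$ for
$|\beta|\le\varepsilon$, and let
\[
\Omega=\{\alpha p+\beta p':\ \alpha>\rho,\ |\beta|<\varepsilon\alpha\}.
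\]
For $z=(x,y)\in\Omega$, each of $x$, $\ip{\nu_1}{z}$, $\ip{\nu_2}{z}$ and
$\ip{e}{z}$ is at least $\sigma\|z\|$, for some $\sigma\in(0,1)$ independent of
$\rho>0$. With $M=2/\sigma$, define
\[
f_1(x,y)=M(\mathsf c|x|-\mathsf sy-1),\qquad f_2(x,y)=\mathsf c|x|+\mathsf sy-1 .
\]
The origin is a Slater point. Take $\rho$ large in terms of these data and
$\sup_k\eta_k$. If $z^k\in\Omega$, then $f_1(z^k)>f_2(z^k)>0$. Hence the method
does not stop, $(\ell(k),r(k))=(1,2)$, and
\[
A_k=\{z:\ip{\nu_1}{z}\le1-\eta_k/M\},\qquad B_k=\{z:\ip{\nu_2}{z}\le1-\eta_k\}.
\]

\textbf{Step 3: Escape.}
In what follows, $O(1)$ is uniform in $k$, $z^k$ and $\rho$. We have
$a=P_{A_k}(z^k)=\ip{e}{z^k}e+O(1)$. Since $\ip{\nu_2}{e}>0$, the point $a$ is
outside $B_k$, and
\[
b=P_{B_k}(a)=\cos(2\vartheta)\ip{e}{z^k}Je+O(1).
\]
As $\ip{\nu_1}{\nu_2}>0$, we have $b\in A_k$, so $T_k(z^k)=b$. Thus
$Jz^{k+1}=Wz^k+O(1)$. If $z^k=\alpha p+\beta p'$, this reads
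\[
Jz^{k+1}=(\gamma\alpha+O(1))p+(\gamma'\beta+O(1))p' .
\]
Recall that $\gamma>\max\{1,|\gamma'|\}$. For large $\rho$, it follows that
$Jz^{k+1}\in\Omega$, and that its coefficient along $p$ is at least
$\frac{1+\gamma}2\alpha$. The functions $f_1,f_2$ are invariant under $J$, so
the iterates alternate between $\Omega$ and $J\Omega$ and grow geometrically.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined how far cCRM can be relaxed. The largest safe parameter is $4/3$
in general, $\sqrt2$ when the farther set is projected onto first, and $3/2$ for
the perturbed halfspace method. Each value is admissible, and every larger one
fails on some instance. The perturbed method needs no regularity beyond a Slater
point, and for two smooth sets with a common interior point over-relaxation can
replace the perturbations.

The ranges are worst-case statements over all dimensions. We do not know whether
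larger parameters are safe for two sets in the plane, or for the distance
control in dimension at most three. We also leave open whether
Theorem~\ref{over} extends to limits with three or more active constraints.

\begin{thebibliography}{99}

\bibitem{AC} R. Aharoni and Y. Censor. Block-iterative projection methods for
parallel computation of solutions to convex feasibility problems.
\emph{Linear Algebra Appl.} 120, 1989.

\bibitem{Barros} P. Barros. Deep centralization for the circumcentered
reflection method. arXiv:2512.05324, 2025.

\bibitem{BKW} H. H. Bauschke, M. Krishan Lal and X. Wang. Directional
asymptotics of Fej\'er monotone sequences. \emph{Optim. Lett.} 17, 2023.

\bibitem{ScCRM} R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu and L.-R. Santos.
A successive centralized circumcentered-reflection method for the convex
feasibility problem. \emph{Comput. Optim. Appl.} 87, 2024. arXiv:2212.06911.

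\bibitem{PACA} R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu and L.-R. Santos.
A finitely convergent circumcenter method for the convex feasibility problem.
\emph{SIAM J. Optim.} 34, 2024. arXiv:2308.09849.

\bibitem{cCRM} R. Behling, Y. Bello-Cruz, A. N. Iusem and L.-R. Santos. On the
centralization of the circumcentered-reflection method.
\emph{Math. Program.} 205, 2024. arXiv:2111.07022.

\bibitem{CRM} R. Behling, Y. Bello-Cruz and L.-R. Santos. Circumcentering the
Douglas--Rachford method. \emph{Numer. Algorithms} 78, 2018.

\bibitem{BC} Y. Bello-Cruz. Q-quadratic convergence of the centralized
circumcentered-reflection method under a relative interior condition.
arXiv:2604.11450, 2026.

\bibitem{Ceg} A. Cegielski. \emph{Iterative Methods for Fixed Point Problems in
Hilbert Spaces}. Lecture Notes in Mathematics 2057, Springer, 2012.

\bibitem{DPI} A. R. De Pierro and A. N. Iusem. A finitely convergent
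``row-action'' method for the convex feasibility problem.
\emph{Appl. Math. Optim.} 17, 1988.

\bibitem{GBH} V. Guigues, R. Behling and A. W. Henarejos. Relaxed centralized
circumcentered-reflection methods for convex feasibility: convergence and finite
termination. arXiv:2610.13713, 2026.

\bibitem{HRY} X. Huang, E. K. Ryu and W. Yin. Tight coefficients of averaged
operators via scaled relative graph. \emph{J. Math. Anal. Appl.} 490, 2020.
arXiv:1912.01593.

\bibitem{KRZ} V. I. Kolobov, S. Reich and R. Zalas. Finitely convergent
iterative methods with overrelaxations revisited.
\emph{J. Fixed Point Theory Appl.} 23, 2021. arXiv:2102.00471.

\bibitem{Rob} S. M. Robinson. An application of error bounds for convex
programming in a linear space. \emph{SIAM J. Control} 13, 1975.

\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\end{thebibliography}
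\end{document}
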